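\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\mE}{\mathbb E}
\newcommand{\mO}{\mathcal O}
\newcommand{\sV}{\mathsf V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\eps}{\varepsilon}

\title{When Does Greedy-GQ Learn a Good Policy under Markovian Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample bounds of Wang and Zou for Greedy-GQ require a smooth target policy and
certify only a small gradient. This paper determines which target policies make the algorithm
solve the Bellman equation. For two actions and piecewise smooth backups, Greedy-GQ is
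consistent on all linear MDPs under Markovian noise if and only if the backup is differentiable
and monotone. In particular, the question of convergence with the greedy policy has a negative
answer. On an MDP with two i.i.d.\ states and two features, the iterates converge to a point
where the objective has a nonzero gradient, whereas with independent transitions they converge
to $Q^*$. Softmax fails above the sharp discount threshold $0.8335\ldots$, even with a lookup
table. Mellowmax succeeds for any number of actions and gives an
$\widetilde\mO(T^{-1/2})$-optimal policy from $T$ samples. We also prove that Markovian noise
creates a trade-off between greediness and speed. On one MDP, inverse temperature $\sigma$
costs $\widetilde\Theta(\sigma)$ samples from a trajectory, but $\mO(1)$ independent samples.
\end{abstract}

\section{Introduction}
In off-policy reinforcement learning (RL), an agent seeks an optimal policy from data collected
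by another policy. With linear function approximation, Q-learning can diverge in this setting.
Greedy-GQ \cite{maei} was designed to remove this defect. It descends the mean squared
projected Bellman error (MSPBE) with a two timescale update, and its cost per sample is linear
in the number of features.

The original analysis \cite{maei} is asymptotic and assumes martingale noise. Wang and Zou
\cite{wz} gave the first finite-sample bound on a single trajectory, and faster rates followed
\cite{xl,ma,wzz}. These bounds control the gradient of the MSPBE for a smooth target policy,
with softmax as the standard example.

Three questions arise from \cite{wz}. The first is posed there: does the algorithm converge
under Markovian noise when the target policy is greedy? The second is whether a small gradient
yields a good policy. The third is whether greedier policies really need more samples, as the
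upper bound and the experiments in \cite{wz} suggest. In this paper, we answer all three.

\subsection{Summary of Major Challenges and Contributions}
The target policy enters Greedy-GQ only through its \emph{backup}, the map from the
action-values at a state to the value of that state. We study which backups work on linear
Markov decision processes (MDPs), where there is no approximation error. Of the four operators
listed in \cite{wz}, only mellowmax works for every discount factor $\gamma$
(Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Target policy & Differentiable & Monotone & Consistent\\
\midrule
greedy, $\epsilon$-greedy ($\epsilon<1$) & no & yes & for no $\gamma\in(0,1)$\\
softmax & yes & no & for $\gamma<\gamma_*$, not for $\gamma>\gamma_*$\\
mellowmax & yes & yes & for every $\gamma\in(0,1)$\\
\bottomrule
\end{tabular}
\caption{Greedy-GQ on two-action linear MDPs under Markovian noise. Here
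$\gamma_*=0.8335\ldots$}
\label{tab}
\end{table}

Our main contribution concerns non-differentiable backups. Markovian noise is usually expected
to cost a factor of the mixing time. We show that here it changes the limit of the algorithm,
even when the states are i.i.d.\ and the stepsizes tend to zero (Theorem~\ref{thm:kink}). The
mean dynamics do not reveal this failure, since they cross the discontinuity and converge to
the solution. The cause is that consecutive transitions share a state. We use this overlap to
build a barrier, of width comparable to the stepsize, that holds along every sample path in a
neighborhood of the wrong limit.

Smoothing the policy is not enough. If the backup is not monotone, the MSPBE can have spurious
local minima in a two-state tabular MDP, and we find the exact discount threshold
(Theorem~\ref{thm:fold}). For softmax, the resulting loss does not vanish as the policy becomes
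greedy.

These are the only two obstructions (Corollary~\ref{cor:class}). For smooth monotone backups,
we bound the distance of the last iterate to the solution, without projection and without
assuming bounded iterates (Theorem~\ref{thm:pos}). The dependence on the inverse temperature is
tight up to logarithms at fixed accuracy (Corollary~\ref{cor:trade}). Finally, a small change
to the algorithm makes the greedy policy consistent (Theorem~\ref{thm:fix}).

\subsection{Related Work}
\textbf{Greedy-GQ and Bellman error minimization.}
Wang, Zhou and Zou \cite{wzz} bound the squared gradient norm by $\mO(\log T/\sqrt T)$ for
smooth policies. Mini-batch and variance-reduced variants are analyzed in \cite{xl,ma}. Lee and
Yang \cite{ly} show that the tabular Bellman residual with the max backup has a unique
stationary point, and they also study its log-sum-exp version. Our positive results use the
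same reason, namely an invertible Jacobian. Nonsingularity conditions of this kind appear in
\cite{maei} and, for policy evaluation, in \cite{perdomo}. Under Bellman completeness, the rate
$\widetilde\mO(T^{-1/2})$ is known for Q-learning with a target network and truncation
\cite{ccm}.

\textbf{Markovian noise and non-smooth objectives.}
For Lipschitz updates, Markovian noise is handled by looking one mixing time into the past
\cite{brs,sy,wz}. For non-smooth losses, sampled subgradients create \emph{artificial critical
points}, which are not Clarke critical. With independent samples, they are avoided under
genericity conditions \cite{bhs,blp}. For sampling without replacement, the guarantee in
\cite{pauwels} allows them. Our wrong limit is such a point, and its local form resembles the
example in \cite[Remark 2.4]{blp}. What we add is that the overlap of transitions makes it
attract an open set of initial points. The counterexample in \cite{lihu} concerns Clarke
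critical points instead. The failures of linear Q-learning in \cite{gt} involve an
$\epsilon$-greedy behavior policy, whereas our behavior policy is fixed.

\textbf{Softmax backups.}
Asadi and Littman \cite{al} introduced mellowmax because the softmax backup is not a
non-expansion. For value iteration this defect is mild, since the error vanishes as
$\sigma\to\infty$ \cite{spc}. For Greedy-GQ we show that it does not vanish.

\section{Preliminaries}
\subsection{Markov Decision Process}
An MDP has a state space $\mcs$, a finite action set $\mca$, a transition kernel $\mathsf P$, a
bounded reward $r(s,a,s')$ and a discount factor $\gamma\in(0,1)$. We write $V^\pi$ for the
value of a policy $\pi$, and $V^*,Q^*$ for the optimal value functions.

A fixed behavior policy $\pi_b$ generates transitions $O_t=(s_t,a_t,s'_t)$. Under
\emph{Markovian noise} they form one trajectory, so $s_{t+1}=s'_t$. This is our default model.
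With \emph{independent transitions}, the $O_t$ are i.i.d.\ with the stationary law. We write
$\mE$ for expectation over a stationary transition $(S,A,S')$.

\subsection{Linear Function Approximation}
Given features $\phi_{s,a}\in\mathbb R^N$, let $Q_\theta(s,a)=\phi_{s,a}^\top\theta$. The MDP
is \emph{linear} \cite{jin} if the expected reward, and the function
$(s,a)\mapsto\int u(s')\,\mathsf P(ds'|s,a)$ for every bounded $u$, are linear in $\phi_{s,a}$.
Tabular features are a special case.

\subsection{Greedy-GQ Algorithm}
A policy improvement operator maps $q\in\mathbb R^\mca$ to a distribution $\pi(\cdot|q)$, and
thereby defines $\sV(q)=\sum_a\pi(a|q)q_a$. We call $\sV$ a \emph{backup} if it is Lipschitz
and
\[
\min_aq_a\le\sV(q)\le\max_aq_a,\qquad \sV(q+y\mathbf 1)=\sV(q)+y\quad(y\in\mathbb R).
\]
The greedy, softmax and mellowmax \cite{al} backups are
\[
\max_aq_a,\qquad \frac{\sum_aq_ae^{\sigma q_a}}{\sum_ae^{\sigma q_a}},\qquad
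\frac1\sigma\log\Big(\frac1{|\mca|}\sum_ae^{\sigma q_a}\Big).
\]
The $\epsilon$-greedy backup is a convex combination of the maximum and the mean.

Let $\mathcal P$ be the closed convex hull of the gradients of $\sV$, and let
$L=\max_{p\in\mathcal P}\|p\|_1$. The entries of each $p\in\mathcal P$ sum to one. Hence
$L\ge1$, with equality exactly when $\sV$ is monotone. Convex backups are monotone, because
$\sV\le\max$. With two actions, $\sV(q)=q_2+h(q_1-q_2)$ for a function $h$. We call $\sV$
\emph{piecewise smooth} if $\mathbb R$ is a finite union of closed intervals, on each of which
$h$ agrees with a function in $C^\infty(\mathbb R)$. All four examples are piecewise smooth.

Let $g(q)$ be a measurable selection from the Clarke subdifferential of $\sV$. For the greedy
backup, it can be the indicator of a greedy action under any tie-breaking rule. Define
\[
\hat\phi_s(\theta)=\sum_ag_a(Q_\theta(s,\cdot))\phi_{s,a},\qquad
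\delta_{s,a,s'}(\theta)=r(s,a,s')+\gamma\sV(Q_\theta(s',\cdot))-Q_\theta(s,a).
\]
With $X_t=(\theta_t,\omega_t)$, the Greedy-GQ algorithm is
\begin{align}
\theta_{t+1}&=\theta_t+\alpha G(X_t,O_t), &
G(X,O)&=\delta_{s,a,s'}(\theta)\phi_{s,a}-\gamma(\omega^\top\phi_{s,a})\hat\phi_{s'}(\theta),
\label{eq:alg}\\
\omega_{t+1}&=\omega_t+\beta H(X_t,O_t), &
H(X,O)&=(\delta_{s,a,s'}(\theta)-\omega^\top\phi_{s,a})\phi_{s,a}.\nonumber
\end{align}
Write $\phi=\phi_{S,A}$, $C=\mE[\phi\phi^\top]$, $F(\theta)=\mE[\delta_{S,A,S'}(\theta)\phi]$
and $\omega^*(\theta)=C^{-1}F(\theta)$. The MSPBE is $J=F^\top C^{-1}F$. In a linear MDP,
$\phi_{s,a}^\top\omega^*(\theta)$ is the Bellman residual of $Q_\theta$ at $(s,a)$. There,
$J(\theta)=0$ exactly when $Q_\theta$ solves the Bellman equation with backup $\sV$.

Let $\bB(\theta)=\gamma\mE[\hat\phi_{S'}(\theta)\phi^\top]$,
$\bA(\theta)=C-\bB(\theta)^\top$ and $z=\omega-\omega^*(\theta)$. The mean updates are
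\begin{equation}\label{eq:mean}
\bar G(X)=f(\theta)-\bB(\theta)z,\qquad \bar H(X)=-Cz,\qquad
\text{where } f(\theta)=\bA(\theta)^\top\omega^*(\theta).
\end{equation}
Wherever $\sV$ is continuously differentiable, $-\bA$ is the Jacobian of $F$ and
$f=-\nabla J/2$.

\section{Finite-Sample Analysis for Greedy-GQ}
The first two assumptions are those of \cite{wz}, and they hold throughout.

\begin{assumption}[Features]\label{as:feat}
We have $\|\phi_{s,a}\|\le1$ for all $(s,a)$, and $C\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
The chain induced by $\pi_b$ is uniformly geometrically ergodic.
\end{assumption}

Rescaling the features by a common factor amounts to rescaling the parameters and both
stepsizes. We therefore do not normalize the features in our examples.

As in \cite{wz}, the stepsizes are constant over a horizon $T$. We call them \emph{$c$-small}
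if
\[
T\ge1/c,\qquad \alpha\le c\beta,\qquad \beta\le c/\log^2T.
\]
We call them \emph{standard} if $\alpha=T^{-\mathsf a}$ and $\beta=T^{-\mathsf b}$ with fixed
$0<\mathsf b<\mathsf a<1$. This includes every choice for which the bound in \cite{wz} tends to
zero. Standard stepsizes are $c$-small for any $c>0$ once $T$ is large.

We say that Greedy-GQ is \emph{consistent} for $(\sV,\gamma)$ if $J(\theta_T)\to0$ in
probability under Markovian noise, for every finite linear MDP with discount $\gamma$, every
initial point and all standard stepsizes.

\subsection{Smooth Monotone Backups}
For measurable $p:\mcs\to\mathcal P$, let
$\bA_p=\mE[\phi(\phi-\gamma\sum_ap_a(S')\phi_{S',a})^\top]$.

\begin{assumption}[Invertibility]\label{as:inv}
For some $\kappa>0$, every $\bA_p$ has smallest singular value at least $\kappa$.
\end{assumption}

For a monotone backup, $p$ is a policy and $\bA_p$ is its least-squares TD matrix. The
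assumption does not require the projected Bellman operator to be a contraction.

\begin{lemma}\label{lem:inv}
(a) A linear MDP with $\gamma L<1$ satisfies Assumption~\ref{as:inv} with
$\kappa=\lambda^{3/2}(1-\gamma L)$.

(b) Suppose Assumption~\ref{as:inv} holds, and that $\mcs$ is finite or $\sV$ is $C^1$. Then
$F$ has a unique zero $\theta^*$, and $\sqrt{J(\theta)}\ge\|F(\theta)\|\ge\kappa\|\theta-\theta^*\|$.
\end{lemma}

\begin{theorem}\label{thm:pos}
Suppose Assumption~\ref{as:inv} holds and $\nabla\sV$ is $\sigma$-Lipschitz. For every $X_0$
there are $c,K>0$, which depend on $\sV$ only through $L$ and $\kappa$, with the following
property. If the stepsizes are $c$-small, $\beta\ge1/T$ and $\sigma\alpha\log T\le c$, then
with probability at least $1-1/T$,
\[
\|\theta_T-\theta^*\|\le
K\Big(e^{-\kappa^2\alpha T/2}+\sqrt{\beta\log T}+\sigma\alpha\log T\Big).
\]
The Lipschitz bound on $\nabla\sV$ is needed only on a ball whose radius does not depend on
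$\sigma$.
\end{theorem}

With $\alpha=2\log T/(\kappa^2T)$ and $\beta=\alpha/c$, the bound becomes
\begin{equation}\label{eq:rate}
\|\theta_T-\theta^*\|=\mO\Big(\frac{\log T}{\sqrt T}+\frac{\sigma\log^2T}{T}\Big).
\end{equation}

\begin{corollary}\label{cor:policy}
Suppose Assumption~\ref{as:inv} holds for all policies, as it does in a linear MDP. Use
mellowmax with $\sigma=\sqrt T$ and the stepsizes of \eqref{eq:rate}. For large $T$, with
probability at least $1-1/T$, the greedy policy $\pi_T$ of $Q_{\theta_T}$ satisfies
\[
\|V^*-V^{\pi_T}\|_\infty
=\mO\Big(\frac{\log^2T}{\sqrt T}+\inf_\theta\|Q_\theta-Q^*\|_\infty\Big).
\]
The last term is zero in a linear MDP.
\end{corollary}

\subsection{Non-Differentiable and Non-Monotone Backups}
In this subsection, there are two actions and $\sV$ is piecewise smooth.

\begin{theorem}\label{thm:kink}
Suppose $\sV$ is not differentiable, and let $\gamma\in(0,1)$. There is a linear MDP with two
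states, two features and $\mathsf P(s'|s,a)=1/2$, together with a behavior policy of full
support, a nonempty open set $\mathcal U$ and a constant $c>0$, such that the following holds.
The objective $J$ has a unique zero $\theta^*$. For $\theta_0\in\mathcal U$ and $\omega_0=0$:
\begin{enumerate}
\item[(a)] With $c$-small stepsizes, with probability at least $1-1/T$, for all $t\le T$ we
have $\|\theta_t-\theta^*\|\ge1/2$, and every Clarke subgradient of $J$ at $\theta_t$ has norm
at least $c$.
\item[(b)] With standard stepsizes, $\theta_T$ converges in probability to a point $\bar\theta$
at which $J$ is differentiable and $\nabla J(\bar\theta)\ne0$.
\end{enumerate}
\end{theorem}

Thus the theorem of \cite{wz} cannot be extended to the greedy policy at any rate. For the
greedy backup, the proof also shows that the learned policy is the worst policy of the MDP
whenever the chain is in one particular state, which happens half of the time.

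\begin{theorem}\label{thm:fold}
Suppose $\sV$ is differentiable and $\gamma L>1$. There is a two-state MDP with tabular
features and uniform behavior policy, a nonempty open set $\mathcal U$ and a constant $c>0$,
such that the following holds. For $\theta_0\in\mathcal U$, $\omega_0=0$ and $c$-small
stepsizes, with probability at least $1-1/T$, we have $J(\theta_t)\ge1/4$ for all $t\le T$.
This is true for both Markovian and independent transitions.

For softmax, $L=u_*=1.1996\ldots$ for every $\sigma$, where $u_*\tanh u_*=1$. If
$\gamma>\gamma_*=1/u_*$, one MDP and one set $\mathcal U$ work for all large $\sigma$, with $c$
depending on $\sigma$. On the same event, the greedy policy of every $Q_{\theta_t}$ collects
the smallest reward forever from one of the two states.
\end{theorem}

This is compatible with \cite{wz}. The gradient can tend to zero while the policy remains bad.
Lemma~\ref{lem:inv} and Theorems~\ref{thm:pos}--\ref{thm:fold} now give the classification.

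\begin{corollary}\label{cor:class}
Let $\sV$ be a piecewise smooth backup on two actions. Greedy-GQ is consistent for
$(\sV,\gamma)$ if $\sV$ is differentiable and $\gamma L<1$. It is not consistent if $\sV$ is not
differentiable or $\gamma L>1$. In particular, it is consistent for all $\gamma\in(0,1)$ if and
only if $\sV$ is differentiable and monotone.
\end{corollary}

The named policies also fail with more actions. Add copies of action $2$ and split its behavior
probability among them. The algorithm then runs with $h(x)=\sV(x,0,\dots,0)$. This function has
a kink for the greedy and $\epsilon$-greedy policies. For softmax its slope exceeds one
somewhere, so Theorem~\ref{thm:fold} applies for $\gamma$ near one.

\subsection{Independent Transitions and the Cost of Greediness}
Let $m=\lceil\log^2T\rceil$. The \emph{delayed} algorithm replaces $\hat\phi_{s'}(\theta_t)$ in
\eqref{eq:alg} by $\hat\phi_{s'}(\theta_{m\lfloor t/m\rfloor})$. It stores one more vector.

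\begin{theorem}\label{thm:fix}
Consider a finite MDP that satisfies Assumption~\ref{as:inv} for all policies, and fix $X_0$,
standard stepsizes and $\eps>0$. There is $T_0$ such that, for every convex backup and every
$T\ge T_0$, we have $\|\theta_T-\theta^*\|\le\eps$ with probability at least $1-2/T$ in each of
the following cases:
\begin{enumerate}
\item[(a)] Greedy-GQ with independent transitions;
\item[(b)] the delayed algorithm with Markovian noise.
\end{enumerate}
\end{theorem}

The greedy backup is convex, so its failure in Theorem~\ref{thm:kink} is due to the dependence
between transitions. The same dependence produces the trade-off suggested in \cite{wz}.

\begin{corollary}\label{cor:trade}
Take the MDP and an initial point from Theorem~\ref{thm:kink} for the greedy backup, and run
Greedy-GQ with mellowmax, $\sigma\ge2$. There is $c>0$, independent of $\sigma$, such that for
all $c$-small stepsizes and $T\le c\sigma$, we have $\|\theta_T-\theta^*\|\ge1/2$ with
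probability at least $1-1/T$. Any fixed accuracy and confidence can be reached with
$\mO(\sigma\log^2\sigma)$ Markovian samples, or with $\mO(1)$ independent transitions.
\end{corollary}

\section{Proof Sketch}
The argument has four steps. Complete proofs are in the supplementary materials.

\textbf{Step 1.} We average the updates over blocks. The parameter $\theta$ follows the mean
update $f$, up to a small error and the oscillation of $\hat\phi$ within the block. This
oscillation is small for a smooth backup, but not near a kink.

\textbf{Step 2.} Under Assumption~\ref{as:inv}, the mean update contracts $\sqrt J$. At error
level $w$, a block of length $\log T/w^2$ suppresses the noise, and $\hat\phi$ oscillates by
$\sigma\alpha\log T/w$ within it. Contraction therefore continues until $w$ reaches the bound
in Theorem~\ref{thm:pos}.

\textbf{Step 3.} At a kink, we choose rewards so that the update of the action gap $x_t$
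contains the term $\alpha U(s'_t-s_t)$, where the states are $\pm1$. With independent
transitions, this is ordinary noise. On a trajectory it telescopes, so $x_t$ is high in state
$+1$ and low in state $-1$. Only state $+1$ then reaches the far side of the kink, where its
correction term pushes $x_t$ back. The opposite push from state $-1$ would cancel this in
expectation, but it is never applied.

\textbf{Step 4.} If $\gamma L>1$, the Jacobian of a two-state Bellman residual becomes
singular. We take the reward along its left null vector. The region where the slope of $h$ is
too large then acts as a wall for the mean dynamics.

\section{Conclusion}
On a single trajectory, Greedy-GQ needs a backup that is both differentiable and monotone.
Mellowmax has both properties and leads to a near-optimal policy. The greedy policy can be kept
if the correction term uses a delayed parameter.

Some cases remain open. The full classification is proved for two actions, and it leaves out
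differentiable backups with $\gamma L=1$. We treat constant stepsizes only. The barrier in
Theorem~\ref{thm:kink} uses bounded noise and a behavior policy that rarely takes one action,
and we do not claim that it survives added noise of full support.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Useful Lemmas}
The constant $K$, and those in $\mO(\cdot)$, may change from line to line. They depend on the
MDP, the behavior policy, the features, $L$, $\kappa$ and a radius $R$. They do not depend on
$\alpha,\beta,T,\sigma$, or on the small parameters $\zeta,\eps,\rho$ below.

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
(a) Given $v\in\mathbb R^N$, linearity provides $v'$ with
\[
Q_{v'}(s,a)=\int\sum_bp_b(s')Q_v(s',b)\,\mathsf P(ds'|s,a).
\]
Then $\bA_pv=C(v-\gamma v')$ and $\|Q_{v'}\|_\infty\le L\|Q_v\|_\infty$. The claim follows from
\[
\|v-\gamma v'\|\ge\|Q_v-\gamma Q_{v'}\|_\infty\ge(1-\gamma L)\|Q_v\|_\infty
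\ge(1-\gamma L)\sqrt\lambda\,\|v\|.
\]
(b) The mean value theorem for Lipschitz functions, applied at each state, gives
$F(\theta)-F(\theta')=-\bA_p(\theta-\theta')$ for some $p$. In the $C^1$ case, $p$ is an
average of gradients along a segment, so it is measurable. Thus
$\|F(\theta)-F(\theta')\|\ge\kappa\|\theta-\theta'\|$. The image of $F$ is therefore closed,
and it is open by invariance of domain. Hence $F$ is a bijection. Finally, $J\ge\|F\|^2$
because $C\preceq I$.
\end{proof}

Let $\mathcal E$ be the event that, for all $0\le t\le T$ and $1\le n\le T$,
\begin{equation}\label{eq:good}
\Big\|\sum_{j=t}^{t+n-1}\big[(G,H)(X_t,O_j)-(\bar G,\bar H)(X_t)\big]\Big\|
\le K(1+\|X_t\|)\sqrt{n\log T}.
\end{equation}
The parameter in this sum is frozen at $X_t$.

\begin{lemma}\label{lem:event}
For a suitable $K$, the event $\mathcal E$ has probability at least $1-1/T$ in both sampling
models.
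\end{lemma}
\begin{proof}
Condition on $O_0,\dots,O_{t-1}$. Each coordinate of the summand is then a fixed centered
function $u(O_j)$ with $\|u\|_\infty\le K(1+\|X_t\|)$. Let $P$ be the kernel of $(O_j)$. By
Assumption~\ref{as:mix}, $\tilde u=\sum_{i\ge0}P^iu$ satisfies
$\|\tilde u\|_\infty\le K\|u\|_\infty$ and $u=\tilde u-P\tilde u$. The sum is therefore a
martingale with bounded increments plus two bounded terms. Apply the Azuma--Hoeffding
inequality, and take a union bound over $t$, $n$ and the coordinates.
\end{proof}

\begin{lemma}[One block]\label{lem:block}
Let $\alpha\le\beta$, $t,m\le T$, $w>0$ and $\zeta\in(0,1]$. Suppose that
\[
\|X_t\|\le R,\qquad \|\omega^*(\theta_t)\|+\|z_t\|\le Rw,\qquad
\frac{\log T}{(\zeta w)^2}\le m\le\frac\zeta\beta.
\]
Let $\nu=\sup_s\max_{t\le j<t+m}\|\hat\phi_s(\theta_j)-\hat\phi_s(\theta_t)\|$. On
$\mathcal E$, we have $\|\theta_j-\theta_t\|\le K\alpha mw$ and $\|X_j-X_t\|\le K\zeta w$ for
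$t\le j\le t+m$. Moreover,
\begin{align}
\theta_{t+m}-\theta_t&=\alpha m\big[f(\theta_t)-\bB(\theta_t)z_t+\mO((\zeta+\nu)w)\big],
\label{eq:slow}\\
\|z_{t+m}\|&\le(1-\lambda\beta m)\|z_t\|+K\beta m(\zeta+\alpha/\beta)w.\label{eq:fast}
\end{align}
The term $\nu$ can be dropped in any coordinate in which $\hat\phi$ does not depend on
$\theta$. It can be dropped entirely if the algorithm uses $\hat\phi(\theta_t)$ throughout the
block.
\end{lemma}
\begin{proof}
Since $\|\omega_t\|\le Rw$, for every transition $O$ we have
\[
\|G(X_j,O)-G(X_t,O)\|\le K\|X_j-X_t\|+Rw\nu,\qquad
\|H(X_j,O)-H(X_t,O)\|\le K\|X_j-X_t\|.
\]
The term $Rw\nu$ comes only from
$\gamma(\omega_t^\top\phi)(\hat\phi(\theta_j)-\hat\phi(\theta_t))$, which justifies the last two
assertions. We have $\nu\le2L$, and the means \eqref{eq:mean} at $X_t$ are $\mO(w)$. For
$n\le m$, the right side of \eqref{eq:good} is at most $K\zeta wm$. Hence
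\[
\|X_j-X_t\|\le K\beta mw+K\beta\sum_{i=t}^{j-1}\|X_i-X_t\|.
\]
Gronwall's inequality gives $\|X_j-X_t\|\le K\beta mw\le K\zeta w$. Substituting this into the
summed updates gives the bound on $\theta_j-\theta_t$, equation \eqref{eq:slow}, and
$\omega_{t+m}-\omega_t=\beta m[-Cz_t+\mO(\zeta w)]$. Since $\omega^*$ is Lipschitz,
\eqref{eq:fast} follows.
\end{proof}

From now on, except in Appendix~\ref{app:pos}, let $m=\lceil\log^2T\rceil$. We call the
multiples of $m$ \emph{grid times}.

\begin{lemma}[Tracking]\label{lem:track}
Let $\|\theta_0\|,\|\omega_0\|\le R$ and $\eps\in(0,1)$. There is $c>0$ such that, for
$c$-small stepsizes, there is a grid time $t_0$ with $K\alpha(t_0+m)\le\eps$ and the following
property. Suppose $\mathcal E$ holds, $t\le T$ is a grid time, and $\|\theta\|\le R$ at all
grid times up to $t$. Then, for $t\le j\le t+m$:
\begin{enumerate}
\item[(i)] $\|X_j\|\le K$ and $\|\theta_j-\theta_t\|\le K\alpha(j-t)$;
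\item[(ii)] if $t\ge t_0$, then $\|z_j\|\le\eps$ and
$\theta_{t+m}-\theta_t=\alpha m[f(\theta_t)+\mO(\eps+\nu)]$.
\end{enumerate}
The term $\nu$ can be dropped as in Lemma~\ref{lem:block}.
\end{lemma}
In particular, $\theta$ moves by at most $\eps$ before time $t_0$, and by at most $\eps$ within
a block.
\begin{proof}
Apply Lemma~\ref{lem:block} with $w=1$, with a radius large enough to cover $\|\theta\|\le R$
and $\|z\|\le\|z_0\|+1$, and with $\zeta$ a small multiple of $\eps$. For small $c$, its
conditions on $m$ hold, and \eqref{eq:fast} gives
$\|z_{t+m}\|\le(1-\lambda\beta m)\|z_t\|+\lambda\beta m\eps/4$. By induction,
$\|z_t\|\le e^{-\lambda\beta t}\|z_0\|+\eps/4$ at grid times. Within a block, $z$ changes by at
most $K\zeta\le\eps/4$. So $X_j$ is bounded, which gives (i). Take
$t_0=\mO(m+\beta^{-1}\log(K/\eps))$ such that $e^{-\lambda\beta t_0}\|z_0\|\le\eps/4$. Then
(ii) follows from \eqref{eq:slow}. Finally, $\alpha(t_0+m)=\mO(c\log(K/\eps))$.
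\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
We work on $\mathcal E$. Let $v_t=C^{-1/2}F(\theta_t)$, so that $\|v_t\|^2=J(\theta_t)$. Set
\[
K_0=L(1+L)/\sqrt\lambda,\qquad M=4K_0/\kappa^2,\qquad W_t=\max\{\|v_t\|,M\|z_t\|\}.
\]
Since $\sV(0)=0$, the vector $F(0)$ does not depend on $\sV$. Hence $\|\theta^*\|$ and $W_0$
are bounded independently of $\sigma$. By Lemma~\ref{lem:inv}, we can fix $R$ such that
$W_t\le w\le W_0+1$ implies $\|X_t\|\le R$ and $\|\omega^*(\theta_t)\|+\|z_t\|\le Rw$.

Let $\zeta$ be a small constant, chosen below, and let
\[
w_*=K_1\big(\sqrt{\beta\log T}+\sigma\alpha\log T\big),
\]
where $K_1$ is large depending on $\zeta$. For small $c$, we have $w_*\le1$.

Suppose $W_t\le w$ for some $w\in[w_*,W_0+1]$, and take $m=\lceil\log T/(\zeta w)^2\rceil$.
Then $m\le K\log T/(\zeta w)^2$. The choice of $K_1$ ensures that $\beta m\le\zeta$, and hence
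$m\le T$. It also ensures that $\sigma\alpha mw\le\zeta$. By Lemma~\ref{lem:block}, the block
stays in a ball of radius $K\alpha mw$ around $\theta_t$. On this ball, $\hat\phi$ and $\bA$
vary by $\mO(\zeta)$. Writing $\bA=\bA(\theta_t)$ and using \eqref{eq:slow}, we obtain
\[
v_{t+m}=\big(I-\alpha mC^{-1/2}\bA\bA^\top C^{-1/2}\big)v_t
+\alpha mC^{-1/2}\bA\bB(\theta_t)z_t+\mO(\alpha m\zeta w).
\]
The symmetric matrix $C^{-1/2}\bA\bA^\top C^{-1/2}$ has eigenvalues in
$[\kappa^2,(1+L)^2/\lambda]$, and $\|C^{-1/2}\bA\bB\|\le K_0$. For small $\zeta$, this and
\eqref{eq:fast} give
\begin{align*}
\|v_{t+m}\|&\le\big(1-\tfrac34\kappa^2\alpha m+K\zeta\alpha m\big)w,\\
M\|z_{t+m}\|&\le\big(1-\lambda\beta m+KM(\zeta+c)\beta m\big)w.
\end{align*}
Choose first $\zeta$ and then $c$ small. Then $W_{t+m}\le(1-\kappa^2\alpha m/2)w$, and
$\|v_j\|\le2w$ throughout the block.

Start with $w=W_0+1$. After each block, replace $w$ by
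$\max\{w_*,(1-\kappa^2\alpha m/2)w\}$. At the start $t$ of any block, we then have
$w\le\max\{w_*,(W_0+1)e^{-\kappa^2\alpha t/2}\}$. Apply this to the block containing $T$, and
use $\alpha m\le1$ and $\kappa\|\theta_T-\theta^*\|\le\|v_T\|$. All iterates stay in a ball
whose radius does not depend on $\sigma$, which proves the last assertion. \qed

\subsection{Proof of Corollary~\ref{cor:policy}}
The gradient of mellowmax is the softmax distribution, which is $\sigma$-Lipschitz. Also
$0\le\max_aq_a-\sV(q)\le\sigma^{-1}\log|\mca|$. For any $\theta$, the Bellman equation for
$Q^*$ gives
\[
\kappa\|\theta-\theta^*\|\le\|F(\theta)\|\le2\|Q_\theta-Q^*\|_\infty+\sigma^{-1}\log|\mca|.
\]
Together with \eqref{eq:rate}, this bounds $\|Q_{\theta_T}-Q^*\|_\infty$ by the stated order.
Finally, a greedy policy $\pi$ of any $Q$ satisfies
$\|V^*-V^\pi\|_\infty\le2\|Q-Q^*\|_\infty/(1-\gamma)$ \cite{singh}. \qed

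\section{Proof of Theorem~\ref{thm:kink}}\label{app:kink}
Let $h$ have left slope $p_-$ and right slope $p_+\ne p_-$ at $\bar x$. The algorithm is
unchanged if we negate $\theta$, $\omega$ and $r$ and replace $\sV(q)$ by $-\sV(-q)$. This
exchanges the two slopes, so we may assume $p_+>p_-$. For the greedy backup, $\bar x=0$,
$p_-=0$ and $p_+=1$.

\subsection{The MDP}
Fix $0<d\le\frac1{10}\min\{1,\gamma(p_+-p_-)\}$. The states are $s=\pm1$, the next state is
uniform, and $\pi_b(1|s)=d^2$. Define
\[
\psi(s,a)=ds-d^2+\mathbf 1\{a=1\},\qquad
k(s,a)=\psi(s,a)+\frac{\gamma p_--1-3d-\gamma d^2}{1-\gamma},\qquad
\phi_{s,a}=(k(s,a),1).
\]
Then $\mE[\psi]=0$, and $C$ is nonsingular. Each $k(s,a)$ is a nonconstant polynomial in $d$,
so we can choose $d$ such that all four values are nonzero.

Write $\theta=(x,y)$. The action gap $Q_\theta(s,1)-Q_\theta(s,2)$ equals $x$ in both states.
Let $\bar\theta=(\bar x,0)$ and $U=d+7d^2$, and define the reward
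\[
r(s,a,s')=Q_{\bar\theta}(s,a)-\gamma\sV(Q_{\bar\theta}(s',\cdot))+\psi(s,a)
+\frac{U+\gamma d\,\psi(s,a)}{k(s,a)}\,s'.
\]
The expected reward lies in the span of $k$ and $1$, and the law of $s'$ does not depend on
$(s,a)$. So the MDP is linear. Its Bellman residual is
\begin{equation}\label{eq:res}
\phi_{s,a}^\top\omega^*(\theta)=(1-(x-\bar x))\psi(s,a)-(1-\gamma)y+\chi(x),
\end{equation}
where $\chi(x)=\mO(|x-\bar x|)$ does not depend on $(s,a)$. Hence $J$ has a unique zero
$\theta^*$, and its first coordinate is $\bar x+1$.

We have $\hat\phi_{s'}=(k(s',2)+g,\,1)$, where $g$ now denotes the selected slope of $h$ at
$x$. Also $f(\theta)=\mE[(\phi^\top\omega^*(\theta))(\phi-\gamma\hat\phi_{S'})]$. Since $S'$ is
independent of $(S,A)$ and $\mE[\psi]=0$, equation \eqref{eq:res} gives, near $\bar\theta$,
\begin{equation}\label{eq:field}
f_1(\theta)=\mE[\psi^2]+\mO(\|\theta-\bar\theta\|),\qquad
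f_2(\theta)=-(1-\gamma)^2y+\mO(|x-\bar x|).
\end{equation}
Thus the mean update increases $x$ on both sides of the kink. Off the line $x=\bar x$ we have
$\nabla J=-2f$. So all Clarke subgradients near $\bar\theta$ have norm at least $\mE[\psi^2]$.
At $\bar\theta$, the Clarke subdifferential is the single vector $(-2\mE[\psi^2],0)$, so $J$ is
differentiable there.

\subsection{The Barrier}
We choose small constants in the order $\rho$, then $\eps\le\rho/2$, then $c$. By piecewise
smoothness, for small $\eps$ and $|x-\bar x|\le6\eps$, the selected slope satisfies
\begin{equation}\label{eq:slope}
g\ge p_--\rho,\qquad |g-p_-|\le\rho\ \text{ if }x\le\bar x-\tfrac{\alpha d}2,\qquad
|g-p_+|\le\rho\ \text{ if }x\ge\bar x+\tfrac{\alpha d}2.
\end{equation}
Define the box $\mathcal B=\{|x-\bar x|\le6\eps,\ |y|\le2\rho\}$ and the process
\[
Y_t=\frac{x_t-\bar x}\alpha-Us_t.
\]

\begin{lemma}\label{lem:barrier}
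If $\theta_t\in\mathcal B$, $\|z_t\|\le\eps$ and $Y_t\le0$, then $Y_{t+1}\le0$ for every action
$a_t$ and every next state.
\end{lemma}
\begin{proof}
Let $O_t=(s,a,s')$, and write $\psi,k$ for their values at $(s,a)$. Up to errors $\mO(\rho)$,
the TD error is $\psi+(U+\gamma d\psi)s'/k$, and $\omega_t^\top\phi_{s,a}$ is $\psi$.
Therefore, by the definition of $k$,
\begin{align*}
\frac{x_{t+1}-x_t}\alpha
&=\psi k+(U+\gamma d\psi)s'-\gamma\psi\,(k(s',2)+g)+\mO(\rho)\\
&=\psi(\psi-1-3d)-\gamma\psi(g-p_-)+Us'+\mO(\rho).
\end{align*}
On a trajectory $s_{t+1}=s'$, so the term $Us'$ cancels in $Y_{t+1}-Y_t$. This leaves
\begin{equation}\label{eq:Y}
Y_{t+1}-Y_t=\Delta(s,a)-\gamma\psi(g-p_-)+\mO(\rho),\qquad
\Delta(s,a)=\psi(\psi-1-3d)+Us.
\end{equation}
Since $d\le1/10$, direct expansion gives
\begin{align*}
\Delta(+1,2)&=6d^2+d^3+d^4\le7d^2, & \Delta(+1,1)&\le-2d+U\le0,\\
\Delta(-1,2)&=-2d^2+5d^3+d^4\le-d^2, & \Delta(-1,1)&\le-U\le-d^2.
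\end{align*}
Also $\psi(+1,a)\ge0.9d$, so $\gamma\psi(+1,a)(p_+-p_-)\ge9d^2$. Take $\rho$ so small that the
error in \eqref{eq:Y}, together with the error from using \eqref{eq:slope}, is at most $d^2$.

\textbf{Case 1:} $s=-1$. Then $x_t-\bar x\le-\alpha U$, so $g$ is within $\rho$ of $p_-$. Hence
$Y_{t+1}-Y_t\le-d^2+d^2=0$.

\textbf{Case 2:} $s=+1$ and $Y_t\le-8d^2$. Since $\psi>0$ and $g\ge p_--\rho$, we have
$Y_{t+1}\le Y_t+7d^2+d^2\le0$.

\textbf{Case 3:} $s=+1$ and $Y_t>-8d^2$. Then $x_t-\bar x>\alpha(d-d^2)\ge\alpha d/2$, so $g$
is within $\rho$ of $p_+$. Hence $Y_{t+1}-Y_t\le7d^2-9d^2+d^2<0$.
\end{proof}

\subsection{Confinement and Convergence}
Let $\mathcal U=\{-3\eps<x-\bar x<-2\eps,\ |y|<\rho\}$. We work on $\mathcal E$ and apply
Lemma~\ref{lem:track} with $R=|\bar x|+2$. Up to time $t_0$, we have
$-4\eps<x_t-\bar x<-\eps$ and $|y_t|\le\rho+\eps$. We claim that at every grid time
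$t\in[t_0,T]$,
\begin{equation}\label{eq:ind}
Y_t\le0,\qquad x_t-\bar x\ge-5\eps,\qquad |y_t|\le\rho+\eps.
\end{equation}
This holds at $t_0$, because $\alpha U\le\eps$ for small $c$.

Assume \eqref{eq:ind} at $t$. The whole block then lies in $\mathcal B$, and $\|z_j\|\le\eps$
on it. Lemma~\ref{lem:barrier} gives $Y_j\le0$ for $t\le j\le t+m$.

If $x_t-\bar x>-4\eps$, then $x_{t+m}-\bar x\ge-5\eps$. Otherwise the block lies in
$\{x-\bar x\le-3\eps\}$, where $\nu\le2\rho$ by \eqref{eq:slope}. In that case,
\eqref{eq:field} and Lemma~\ref{lem:track} give
\begin{equation}\label{eq:xup}
x_{t+m}-x_t=\alpha m\big(\mE[\psi^2]+\mO(\rho)\big)\ge\alpha m\,\mE[\psi^2]/2.
\end{equation}
The second coordinate of $\hat\phi$ is constant, so $\nu$ does not enter the update of $y$:
\begin{equation}\label{eq:yrec}
y_{t+m}=\big(1-(1-\gamma)^2\alpha m\big)y_t+\alpha m\,\mO(|x_t-\bar x|+\eps).
\end{equation}
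If $\eps/\rho$ is small enough, this preserves $|y|\le\rho+\eps$. Thus \eqref{eq:ind} holds at
$t+m$.

It follows that $\theta_t\in\mathcal B$ and $x_t\le\bar x+\alpha U$ for all $t\le T$, which
proves (a). For the greedy backup, we also get $x_t<0$ whenever $s_t=-1$. The learned policy
then takes action $2$ in both states, and this action has the smaller expected reward.

For (b), let $\eps'<\eps$ be arbitrary. For large $T$, Lemma~\ref{lem:track} also applies with
$\eps'$. After its initial period of $\mO(1/\alpha)$ steps, \eqref{eq:xup} holds whenever
$x_t-\bar x\le-2\eps'$, and \eqref{eq:yrec} holds with $\eps'$ in place of $\eps$. After
another $\mO(1/\alpha)$ steps, we therefore have $|x_t-\bar x|\le4\eps'$ up to time $T$. Since
$\alpha T\to\infty$, equation \eqref{eq:yrec} gives $|y_T|=\mO(\eps')$. Hence
$\theta_T\to\bar\theta$ in probability. \qed

\subsection{Proof of Corollary~\ref{cor:trade}}
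Use the MDP built for the greedy backup. There $\bar\theta=0$, and $\sV(0)=0$ for every backup.
So \eqref{eq:res}, \eqref{eq:field} and \eqref{eq:Y} hold for mellowmax, with constants
independent of $\sigma$, and the first coordinate of $\theta^*$ is $1$. The only other property
of $h$ used in the confinement argument is \eqref{eq:slope}. For mellowmax,
$g=1/(1+e^{-\sigma x})$. Thus \eqref{eq:slope} holds with $p_-=0$ and $p_+=1$ whenever
$\sigma\alpha\ge K_2:=(2/d)\log(1/\rho)$. In this case, $x_T\le\alpha U\le1/2$ on $\mathcal E$.

If instead $\sigma\alpha<K_2$ and $T\le c\sigma$, then Lemma~\ref{lem:track}(i) gives
$\|\theta_T-\theta_0\|\le K\alpha T\le KK_2c\le1/2$ for small $c$. Since $x_0<0$, again
$x_T\le1/2$. The upper bounds follow from \eqref{eq:rate} and Theorem~\ref{thm:fix}(a). \qed

\section{Proof of Theorem~\ref{thm:fold}}
Here $h$ is $C^1$, and $\|\nabla\sV\|_1=\max\{1,|2h'-1|\}$. After exchanging the actions if
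necessary, there is $x^\circ$ with $\gamma(2h'(x^\circ)-1)>1$. Define
\[
\ell(x)=2\gamma h(x)-(1+\gamma)x,\qquad \eta=\ell'(x^\circ)>0.
\]

\subsection{The MDP}
The states are $s=\pm1$. Action $1$ keeps the state, and action $2$ flips it. For a constant
$r_0\ge1$ chosen below, the rewards are
\[
r(s,1)=r_0s(1+\gamma),\qquad r(s,2)=-r_0s(1-\gamma).
\]
Let $\theta=Q\in\mathbb R^4$ and $x_s=Q(s,1)-Q(s,2)$. The vector of Bellman residuals is
$r+D(\theta)$, where $D(\theta)(s,a)=\gamma\sV(Q(s',\cdot))-Q(s,a)$. The map $D$ is Lipschitz,
$D(0)=0$, and $\|D(\theta)\|_\infty\ge(1-\gamma)\|\theta\|_\infty$.

The rewards of the two pairs that lead to $s$ sum to $2r_0s$. Hence
\[
r^\top D=r_0\sum_ss\big[2\gamma\sV(Q(s,\cdot))-(1+\gamma)Q(s,1)+(1-\gamma)Q(s,2)\big]
=r_0\big(\ell(x_{+1})-\ell(x_{-1})\big).
\]
Since $J=\|r+D\|^2/4$, we obtain
\begin{equation}\label{eq:Phi}
\Phi:=4J-\|r\|^2=2r_0\big(\ell(x_{+1})-\ell(x_{-1})\big)+\|D\|^2.
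\end{equation}
Along $f=-\nabla J/2$, the velocity of $x_s$ is therefore
\begin{equation}\label{eq:vel}
-\tfrac12r_0s\,\ell'(x_s)+\mO(\|D\|),
\end{equation}
where the implied constant depends only on $L$.

\subsection{An Invariant Region}
Choose $\rho\le1/4$ so that the error in \eqref{eq:vel} is at most $r_0\eta/8$ whenever
$\|D\|\le2\rho r_0$. Let
\[
\mathcal R=\{x_{+1}\le x^\circ\le x_{-1}\},\qquad
\mathcal D=\mathcal R\cap\{\Phi\le3\rho^2r_0^2\}.
\]
From $\min\{x,0\}\le h(x)\le\max\{x,0\}$, we get $x\ell(x)\le0$ and $|\ell(x)|\le2|x|$. So
$\ell(x_{+1})-\ell(x_{-1})\ge-4|x^\circ|$ on $\mathcal R$. If $r_0\ge8|x^\circ|/\rho^2$, then
\eqref{eq:Phi} gives $\|D\|\le2\rho r_0$ on $\mathcal D$. Hence $\mathcal D$ is compact. Since
$\|r\|\ge2r_0$, we also have $J\ge r_0^2/2$ on $\mathcal D$.

Let $\mathcal U$ be the open ball of radius $\rho'r_0/4$ around the point $Q(s,1)=-s\rho'r_0$,
$Q(s,2)=0$. For small $\rho'$, depending only on $\rho$ and $L$, we have
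$\Phi\le\rho^2r_0^2/2$ on $\mathcal U$. Fix $r_0$ so that also $r_0\ge2|x^\circ|/\rho'$. Then
the closure of $\mathcal U$ lies in the interior of $\mathcal R$.

Every critical value of $\Phi$ is a critical value of one of finitely many $C^\infty$
functions. By Sard's theorem, the critical values attained on $\mathcal D$ form a compact null
set. So there are levels $\rho^2r_0^2<\Phi_1<\Phi_2<3\rho^2r_0^2$ such that $\|f\|$ is bounded
away from zero on $\mathcal D\cap\{\Phi_1\le\Phi\le\Phi_2\}$.

We work on $\mathcal E$ and apply Lemma~\ref{lem:track} with a ball containing $\mathcal D$.
For small $\eps$, the iterates up to time $t_0$ lie in
$\mathcal D'=\mathcal R\cap\{\Phi\le\Phi_2\}$. Since $h'$ is locally Lipschitz,
$\nu=\mO(\eps)$, with a constant that now depends on $h$. So each later block moves $\theta$ by
$\alpha m(f(\theta_t)+\mO(\eps))$. For small $\eps$, this preserves $\mathcal D'$ at grid
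times, for two reasons.
\begin{itemize}
\item Fix an interval around $x^\circ$ on which $\ell'\ge\eta/2$. If $x_s$ lies in it, then
\eqref{eq:vel} shows that $sx_s$ decreases, so $x_s$ moves into $\mathcal R$. Otherwise $x_s$
cannot reach $x^\circ$ in one block.
\item If $\Phi(\theta_t)\ge\Phi_1$, then $\Phi$ decreases, because $f=-\nabla\Phi/8$ is bounded
away from zero. Otherwise $\Phi$ cannot reach $\Phi_2$ in one block.
\end{itemize}
Thus every iterate is within $\eps$ of $\mathcal D'$, and $J(\theta_t)\ge1/4$ for all $t\le T$.

\subsection{Softmax}
For softmax, $h(x)=x/(1+e^{-\sigma x})$. With $u=\sigma x/2$,
\[
2h'(x)-1=\tanh u+u\operatorname{sech}^2u.
\]
This function of $u$ is odd, and its derivative is $2(1-u\tanh u)\operatorname{sech}^2u$. Its
maximum is attained at $u_*$ and equals $1/u_*+u_*(1-1/u_*^2)=u_*$. Hence $L=u_*$.

Take $x^\circ=2u_*/\sigma$. Then $\eta=\gamma u_*-1$, $\rho$ and $\rho'$ do not depend on
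$\sigma$, and $r_0=1$ is admissible for all large $\sigma$. If $\eps<x^\circ/2$, every iterate
has $x_{-1}>0$. Its greedy policy therefore stays in state $-1$ and earns $-(1+\gamma)$ at each
step. The optimal policy earns a positive reward at each step. \qed

\section{Proof of Theorem~\ref{thm:fix}}
We use the compactness and chain rule method of \cite{bhso,ddkl}, made uniform over backups.
Convex backups have $L=1$, so all constants are uniform in $\sV$. By Lemma~\ref{lem:inv}, we
can fix $R\ge\|\omega_0\|$ such that $J(\theta)\le J(\theta_0)+2$ implies $\|\theta\|\le R$,
for every convex backup. Apply Lemma~\ref{lem:track} with a tolerance that tends to zero slowly
as $T\to\infty$. We first show that, at grid times $t\ge t_0$ and until $\theta$ leaves this
ball,
\begin{equation}\label{eq:euler}
\theta_{t+m}-\theta_t=\alpha\sum_{j=t}^{t+m-1}f(\tilde\theta_j)+o(\alpha m),
\end{equation}
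uniformly in $\sV$ and $t$, on an event of probability at least $1-2/T$.

In case (b), take $\tilde\theta_j=\theta_t$. Then \eqref{eq:euler} is Lemma~\ref{lem:track}(ii)
without $\nu$. In case (a), take $\tilde\theta_j=\theta_j$. The vectors
$(G(X_j,O_j)-\bar G(X_j))\mathbf 1\{\|X_j\|\le K\}$ are bounded martingale differences. By the
Azuma--Hoeffding inequality, all their block sums are $\mO(\sqrt{m\log T})=o(m)$ with
probability at least $1-1/T$. Since $z_j=o(1)$ on $\mathcal E$, equation \eqref{eq:euler}
follows from \eqref{eq:mean}.

Next, fix $\eps'>0$. We claim that for all large $T$, uniformly in $\sV$,
\begin{equation}\label{eq:decay}
J(\theta_{t'})\le e^{-2\kappa^2\alpha(t'-t)}J(\theta_t)+\eps'
\end{equation}
for all grid times $t_0\le t\le t'\le T$ such that $\alpha(t'-t)\le2$ and $\|\theta\|\le R$ at
all grid times before $t'$.

Suppose not, and take a sequence of violations with $T\to\infty$. Interpolate each path
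linearly in the time $\tau=\alpha(j-t)$. The paths are uniformly bounded and Lipschitz. The
backups are uniformly Lipschitz and vanish at zero. Along a subsequence, the lengths
$\alpha(t'-t)$ converge, the paths converge uniformly to a path $\theta(\tau)$, and the backups
converge locally uniformly to a convex backup $\sV$. For each of the finitely many states $s$,
the subgradients selected at $\tilde\theta_j$ converge weakly in $L^2$ to a function
$g_s(\tau)$.

The subgradient inequality passes to this limit. So, for almost every $\tau$, the vector
$g_s(\tau)$ is a subgradient of $\sV$ at $Q_{\theta(\tau)}(s,\cdot)$, and in particular a
probability vector. Since $f$ is affine in the subgradients, \eqref{eq:euler} gives
\[
\dot\theta=\bA_{g(\tau)}^\top\,\omega^*(\theta)\quad\text{for almost every }\tau.
\]
For almost every $\tau$, both $\theta(\tau)$ and $\sV(Q_{\theta(\tau)}(s,\cdot))$ are
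differentiable. Applying the subgradient inequality on both sides of $\tau$ shows that the
derivative of the latter is $g_s(\tau)^\top Q_{\dot\theta}(s,\cdot)$. Hence
$\frac{d}{d\tau}F(\theta)=-\bA_{g(\tau)}\dot\theta$, and
\[
\frac{d}{d\tau}J(\theta)=-2\|\bA_{g(\tau)}^\top\omega^*(\theta)\|^2
\le-2\kappa^2\|\omega^*(\theta)\|^2\le-2\kappa^2J(\theta).
\]
Integrating contradicts the assumed violations, which proves \eqref{eq:decay}.

Finally, apply \eqref{eq:decay} on consecutive windows with $1\le\alpha(t'-t)\le2$, and at the
grid times inside them. For small $\eps'$, induction shows that $\theta$ never leaves the ball
and that
\[
J(\theta_t)\le e^{-2\kappa^2\alpha(t-t_0)}(J(\theta_0)+1)+K\eps'
\]
at all grid times $t\in[t_0,T]$. Since $\alpha(T-t_0)\to\infty$ and $\alpha m\to0$, the theorem
follows from $J(\theta)\ge\kappa^2\|\theta-\theta^*\|^2$. \qed

\end{document}
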